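# Attack Analysis under Frequency Uncertainty: Sharp Limits for a Linear Attacker with an Inexact Internal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moghadam and Modares showed that an attack on a root node can destabilize a consensus network when its linear generator shares an eigenvalue with the agents. We determine how much of this effect survives when the agents' frequency is known only to lie in an interval of length $\Delta$. Each compromised agent receives an open-loop actuator signal of amplitude at most one from its own linear time-invariant generator of order at most $2n$. Damage is the peak displacement of the consensus trajectory over all time, at the frequency least favorable to the attacker. For fully actuated harmonic oscillators and undamped generators, the optimal damage is $(1+o(1))P\sqrt n\,(\log n+2H)/\Delta$ as $n\to\infty$, uniformly over digraphs with a spanning tree. Here $P$ is the weight of the compromised roots in the left null vector of the Laplacian, and $H$ is the Shannon entropy of their normalized weights. If damping is allowed, the optimum has order $Pn(1+H)/\Delta$. Both orders extend to diagonalizable agents with nonzero imaginary eigenvalues and a slightly uncertain time scale.

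## 1. Introduction

A distributed multi-agent system (MAS) reaches agreement by feeding back differences between neighbors. This feedback damps disagreement but leaves the common motion of the agents uncontrolled. Moghadam and Modares [1] observed that an adversary can exploit this. If a signal generated by $\dot f=Rf$ enters a root node and excites a mode shared by $R$ and the agents, every state grows without bound. By analogy with [4], they named this the internal model principle for the attacker. They also proposed that the eigenvalue be learned by eavesdropping. An estimate, however, locates an eigenvalue only within an interval, and a finite-order generator resonates at only finitely many points of that interval. The principle therefore does not say what such an attacker can guarantee.

The principle has since been extended to discrete time and used in resilient control design [2,3], again with exact matching of eigenvalues. Barkai and Morărescu [5] show that transmission dynamics can shift the frequency of agreement, which is a further reason to treat it as uncertain. Sahin et al. [6] minimize the expected response of a damped network to one sinusoid of random frequency. Ensemble control [7] steers a continuum of oscillators with one input, without limiting the order of its generator. The closest design tool is the low-crest-factor multisine [8]. It places $n$ tones of amplitude about $n^{-1/2}$ at spacing $\Delta/n$, and so guarantees a response of order $\sqrt n/\Delta$. We know of no earlier result that determines the best guarantee for a given generator order.

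In this paper, we prove limits on that guarantee and construct attacks that meet them. For fully actuated harmonic oscillators, unit-amplitude actuator attacks and generators of order at most $2n$, the results are as follows.

| Generators | Optimal guaranteed damage |
|---|---|
| Undamped, $n\to\infty$ | $(1+o(1))\,P\sqrt n\,(\log n+2H)/\Delta$ |
| Undamped, $n=1$, $H\to\infty$ | $(1+o(1))\,2PH/\Delta$ |
| Arbitrary, all $n$ and $H$ | $Pn(1+H)/\Delta$, up to absolute constants |

Thus the multisine guarantee can be improved by a logarithmic factor, and by no more without damping. The topology enters through an entropy, which is absent under exact resonance. For large $n$, Hurwitz generators, which cannot resonate, guarantee far more damage than undamped ones.

Several ingredients are classical. The upper bounds use ideas of Bohr [9], Boole and Loomis [10], and Macintyre and Fuchs [11], together with the method of Stein and Weiss [12] for summing weak-type estimates, where an entropy also appears. Aligning incommensurate phases to produce a logarithm goes back to Kolmogorov's divergent Fourier series [13]. Quadratic phases are a standard source of flat spectra [8,14], and our pulse train is modeled on the address function of Boolean analysis [15].

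Section 2 collects the background. Section 3 models the attack and proves the two theorems. Section 4 discusses other agent dynamics and the role of the graph. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

This section fixes the network model and recalls two classical facts.

### 2.1 Graph Theory

Consider a digraph on $N$ nodes, with weight $e_{jk}\ge0$ on the link from $k$ to $j$ and Laplacian $\mathcal L$. A root is a node with a directed path to every other node.

**Assumption 1.** *The digraph contains a directed spanning tree.*

There is then a unique probability vector $p$ with $p^T\mathcal L=0$, and $p_j>0$ exactly when $j$ is a root [1, Lemma 1].

Throughout, $i=\sqrt{-1}$ and logarithms are natural. For a set of reals, $|\cdot|$ is Lebesgue measure. For real $\theta$, $\|\theta\|$ is the distance to the nearest integer. The symbols $C$ and $c_0$ denote positive absolute constants, which may change between occurrences. The entropy of a probability vector $v$ is $\sum_\alpha v_\alpha\log(1/v_\alpha)$. Trigonometric polynomials may have arbitrary real frequencies.

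### 2.2 Distributed Consensus

As in [1], the agents obey

$$\dot x_j=Ax_j+B(u_j+f_j),\qquad u_j=cK\sum_k e_{jk}(x_k-x_j),\tag{1}$$

where $f_j$ is the attack. Since $p^T\mathcal L=0$, the consensus trajectory $z=\sum_jp_jx_j$ satisfies

$$\dot z=Az+B\sum_jp_jf_j.\tag{2}$$

Because $z$ is a convex combination of the states, some agent is always displaced at least as far as $z$. Conversely, if $A-c\lambda BK$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $\mathcal L$, then each $x_j-z$ has a bound that depends on the attack only through its amplitude. We therefore measure damage through $z$. The results hold for all $c$ and $K$.

**Assumption 2.** *The agents are fully actuated harmonic oscillators:*

$$A=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\qquad B=I_2,\qquad \omega\in\Omega=[a,b],\qquad 0<a<b.$$

We write $\Delta=b-a$. This assumption is relaxed in Section 4.1.

### 2.3 Two Classical Results

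**Lemma 1** (Boole–Loomis [10]). *For finitely many real $\lambda$, complex $a_\lambda$ and $y>0$,*

$$\Big|\Big\{\omega\in\mathbb R:\Big|\sum_\lambda\frac{a_\lambda}{\lambda-\omega}\Big|>y\Big\}\Big|\le\frac Cy\sum_\lambda|a_\lambda|.$$

**Lemma 2** (Kronecker). *Let $V$ be a rational subspace of $\mathbb R$, and let $\mu_1,\dots,\mu_m$ be rationally independent modulo $V$. Given $t_0\in\mathbb R$, finitely many $\kappa\in V$ and unimodular $y_1,\dots,y_m$, there is a sequence $t\to+\infty$ along which all $e^{i\kappa t}\to e^{i\kappa t_0}$ and all $e^{i\mu_\alpha t}\to y_\alpha$.*

## 3. Distributed Consensus under an Inexact Attack

In this section, the guaranteed damage is defined and then evaluated, first for undamped generators and then for arbitrary ones.

### 3.1 Attack Modeling

Fix a set of compromised agents containing at least one root. Intact agents have $f_j=0$. Each compromised agent receives the output of a real linear system,

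$$\dot\xi_j=R_j\xi_j,\qquad f_j=L_j\xi_j,\qquad \dim\xi_j\le2n,\qquad \sup_{t\ge0}|f_j(t)|\le1.\tag{3}$$

The norm is Euclidean. The attacker chooses $R_j$, $L_j$ and $\xi_j(0)$ knowing everything except the position of $\omega$ in $\Omega$. The attack is *undamped* if all eigenvalues of all $R_j$ lie on the imaginary axis. The *optimal guaranteed damage* is

$$D_n=\sup_{\text{attacks (3)}}\ \inf_{\omega\in\Omega}\ \sup_{t\ge0}\ |z(t)-e^{At}z(0)|.\tag{4}$$

Let $D_n^0$ be the same quantity over undamped attacks.

Non-root nodes do not enter (2), so in the rest of this section $j$ ranges over the compromised roots. Put

$$P=\sum_jp_j,\qquad w_j=\frac{p_j}P,\qquad H=\sum_jw_j\log\frac1{w_j},\qquad \Lambda=1+\log n+2H.$$

Identify $\mathbb R^2$ with $\mathbb C$, and define

$$g=\sum_jw_jf_j,\qquad S_g(t,\omega)=\int_0^te^{-i\omega s}g(s)\,ds,\qquad M_g(\omega)=\sup_{t\ge0}|S_g(t,\omega)|.$$

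By (2), the innermost supremum in (4) equals $PM_g(\omega)$. For $\gamma>0$,

$$\tilde g(t)=e^{i\omega_0t}g(\gamma t)\quad\Longrightarrow\quad M_{\tilde g}(\omega_0+\gamma\omega)=M_g(\omega)/\gamma.\tag{5}$$

A sum of $n$ complex exponentials has a real generator of order $2n$. Conversely, in an undamped attack, boundedness excludes polynomial factors, so $f_j=\sum_\lambda a_{j\lambda}e^{i\lambda t}$. There are at most $2n$ frequencies, of which at most $n$ are positive. Almost periodicity gives $|f_j|\le1$ on all of $\mathbb R$, and Parseval's identity gives

$$\sum_\lambda|a_{j\lambda}|^2\le1.\tag{6}$$

**Remark 1.** In [1], all compromised agents share one generator. If they share the pair $(R,L)$, then $g$ is itself an output of that generator, and the results below apply with $H=0$.

### 3.2 Undamped Generators

We first limit the set of frequencies at which one attack can do large damage. For a trigonometric polynomial $g=\sum a_\lambda e^{i\lambda t}$, and $\omega$ different from its frequencies, let

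$$G(t,\omega)=\sum_\lambda\frac{a_\lambda e^{i\lambda t}}{\lambda-\omega},\qquad\text{so that}\qquad iS_g(t,\omega)=e^{-i\omega t}G(t,\omega)-G(0,\omega).\tag{7}$$

The next lemma is a local form of Bohr's inequality [9].

**Lemma 3.** *If $|g|\le1$ and $h>0$, then*

$$|G(t,\omega)|\le\frac2h+\sum_{|\lambda-\omega|<h}\frac{|a_\lambda|}{|\lambda-\omega|}.$$

**Proof.** Let $\psi(x)=x$ for $|x|\le1$ and $\psi(x)=1/x$ otherwise. Then $\int\psi^2=\int(\psi')^2=8/3$. By Plancherel's theorem and the Cauchy–Schwarz inequality with weight $1+s^2$, we have $\psi(x)=\int k(s)e^{ixs}ds$ with $\int|k|\le\sqrt{8/3}<2$. Hence

$$\Big|\sum_\lambda a_\lambda e^{i\lambda t}\,\frac1h\psi\Big(\frac{\lambda-\omega}h\Big)\Big|=\frac1h\Big|\int k(s)e^{-i\omega s/h}g(t+s/h)\,ds\Big|\le\frac2h.$$

The difference $1/x-h^{-1}\psi(x/h)$ vanishes for $|x|\ge h$ and has modulus at most $1/|x|$ otherwise. ∎

**Lemma 4.** *Consider an undamped attack with $\sum_{\lambda>0}|a_{j\lambda}|\le\beta\sqrt n$ for all $j$, where $0<\beta\le1$. For every $y>0$,*

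$$y\,|\{\omega>0:M_g(\omega)>y\}|\le\sqrt n\,(\beta\Lambda+C\sqrt\Lambda).\tag{8}$$

*By (6), one can always take $\beta=1$.*

**Proof.** Put $h=\sqrt\Lambda\ge1$. Remove the following sets from $(0,\infty)$:

1. The interval $(0,h]$.
2. The intervals of radius $w_j/\sqrt n$ about the positive frequencies of each $f_j$. Their total length is at most $2\sqrt n$.
3. The set where $|G(0,\omega)|>1/h$. By (6), the moduli of the coefficients of $g$ sum to at most $\sqrt{2n}$, so Lemma 1 bounds its measure by $Ch\sqrt n$.

On the remaining set $X$, define

$$U(\omega)=\sum_jw_j\sum_{|\lambda-\omega|<h}\frac{|a_{j\lambda}|}{|\lambda-\omega|}.$$

Only positive $\lambda$ occur here. Therefore

$$\int_XU\le\beta\sqrt n\sum_j2w_j\log\frac{h\sqrt n}{w_j}=\beta\sqrt n\,(\log n+2H+\log\Lambda).$$

This also bounds the measure of $\{\omega\in X:U(\omega)>1\}$. At all other points of $X$, (7) and Lemma 3 give $M_g\le1+3/h$. Adding the measures and multiplying by $1+3/h$ proves (8) for $y=1+3/h$. Time dilation preserves the hypotheses, so (5) with $\omega_0=0$ gives (8) for every $y$. ∎

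To meet this bound, an attack must spread its power evenly over $n$ tones, which requires their phases to cancel. Yet, near every $\omega$, about $\sqrt n$ of these tones must occasionally add coherently. The next three lemmas reconcile the two requirements. Write

$$\Phi(x)=2x-2\log(1+x)-8.$$

**Lemma 5.** *Let $v=(v_1,\dots,v_m)$ be a probability vector with positive entries and entropy $H_v$. There is a nonempty open set of points $(\theta_\alpha)\in(0,1)^m$ such that*

$$\sum_{\alpha\notin E}\frac{v_\alpha}{\|\theta-\theta_\alpha\|}\ge\Phi(H_v)$$

*for every real $\theta$ and every set $E$ of at most two indices.*

**Proof.** For each integer $l\ge0$, let class $l$ consist of the indices with $e^{-l-1}<v_\alpha\le e^{-l}$, and let $m_l$ be its total weight. Ignore empty classes. For each class separately, partition $\mathbb R/\mathbb Z$ into arcs $I_\alpha$ of length $v_\alpha/m_l$, and choose $\theta_\alpha\in I_\alpha$. These lengths are at most $d_l=e^{-l}/m_l$.

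For $s\in I_\alpha$, the number $\|\theta-s\|+d_l$ is at least both $v_\alpha$ and $\|\theta-\theta_\alpha\|$. Averaging over each arc gives

$$\sum_{\alpha\text{ in class }l}\min\Big\{1,\frac{v_\alpha}{\|\theta-\theta_\alpha\|}\Big\}\ge m_l\int_0^1\frac{ds}{\|s\|+d_l}\ge2m_l\,(l+\log m_l-\log2).$$

The mean $\bar l=\sum_llm_l$ lies in $[H_v-1,H_v]$. Among distributions on the nonnegative integers with a given mean, the geometric one has the largest entropy. Hence $-\sum_lm_l\log m_l\le1+\log(1+\bar l)$. Summing over the classes yields

$$\sum_\alpha\min\Big\{1,\frac{v_\alpha}{\|\theta-\theta_\alpha\|}\Big\}\ge2H_v-2\log(1+H_v)-4-2\log2>\Phi(H_v)+2.$$

By uniform continuity, the lower bound $\Phi(H_v)+2$ persists for all $\theta$ under small changes of the $\theta_\alpha$. Deleting two terms costs at most $2$. ∎

**Lemma 6.** *Let $\varphi_\alpha=\sum_\kappa b_{\alpha\kappa}e^{i\kappa t}$, $\alpha=1,\dots,m$, be nonzero trigonometric polynomials whose frequencies lie in a rational subspace $V$ of $\mathbb R$. Let $\eta_1,\dots,\eta_m$ be rationally independent modulo $V$, and put $g=\sum_\alpha\varphi_\alpha e^{i\eta_\alpha t}$. For every real $\omega$, there is a set $E$ of at most two indices such that*

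$$M_g(\omega)\ge\sum_{\alpha\notin E}\ \max_{\kappa:\,b_{\alpha\kappa}\ne0}\frac{|b_{\alpha\kappa}|}{|\kappa+\eta_\alpha-\omega|}.$$

**Proof.** The frequencies $\kappa+\eta_\alpha$ are distinct. If $\omega$ is one of them, then $M_g(\omega)=\infty$. Otherwise, with $\mu_\alpha=\eta_\alpha-\omega$,

$$S_g(t,\omega)=\text{const}+\sum_\alpha Y_\alpha(t)e^{i\mu_\alpha t},\qquad Y_\alpha(t)=\sum_\kappa\frac{b_{\alpha\kappa}e^{i\kappa t}}{i(\kappa+\mu_\alpha)}.$$

Consider the space of rational vectors $q$ with $\sum q_\alpha\mu_\alpha\in V$. If such a vector has $\sum q_\alpha=0$, then $\sum q_\alpha\eta_\alpha\in V$, so $q=0$. The space therefore has dimension at most one. Let $Z$ be the common support of its nonzero vectors, with $Z=\emptyset$ if there are none. We choose $E$ so that, for every $t_0$,

$$M_g(\omega)\ge\sum_{\alpha\notin E}|Y_\alpha(t_0)|.\tag{9}$$

Suppose first that $Z$ has at most one element, and take $E=Z$. The $\mu_\alpha$ with $\alpha\notin Z$ are independent modulo $V+\operatorname{span}_{\mathbb Q}\{\mu_\alpha:\alpha\in Z\}$. By Lemma 2, we can return all the $Y_\alpha$, and the term indexed by $Z$, to their values at $t_0$ while prescribing the other phases. Align those other terms with the sum of the constant and the term indexed by $Z$. This gives (9).

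Otherwise, let $E$ be any two elements of $Z$. Given $t_0$, label them $\alpha_1,\alpha_2$ so that $|Y_{\alpha_1}(t_0)|\le|Y_{\alpha_2}(t_0)|$. The $\mu_\alpha$ with $\alpha\ne\alpha_1$ are independent modulo $V$. Aligning their terms with the constant gives

$$M_g(\omega)\ge\sum_{\alpha\ne\alpha_1}|Y_\alpha(t_0)|-|Y_{\alpha_1}(t_0)|,$$

which implies (9).

In both cases, $E$ does not depend on $t_0$. Take the mean of (9) over $t_0$. The mean of $|Y_\alpha|$ is at least the modulus of each of its coefficients. ∎

In the next lemma, $\hat\zeta(\nu)=\int\zeta(t)e^{-2\pi i\nu t}dt$.

**Lemma 7.** *For $0<\varepsilon\le1/2$, there are a positive even integer $W$ and a Schwartz function $\zeta$ such that:*

1. *$\hat\zeta$ is supported in $(-W/2,W/2)$;*
2. *$|\hat\zeta(\nu)|\ge(1-\varepsilon)/\sqrt W$ for $|\nu|\le(1-\varepsilon)W/2+2$;*
3. *$\sum_{m\in\mathbb Z}|\zeta(t-m)|\le1$ for all $t$.*

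**Proof.** Take a smooth $\chi$ with $0\le\chi\le1$, supported in $(-1/2,1/2)$ and equal to $1$ for $|x|\le1/2-\varepsilon/4$. Define

$$\hat\zeta(\nu)=(1-\varepsilon)W^{-1/2}\chi(\nu/W)\,e^{-i\pi\nu^2/W}.$$

Properties 1 and 2 hold once $W\ge8/\varepsilon$. Completing the square and using the Fresnel integral gives

$$\frac{|\zeta(t)|}{1-\varepsilon}=\Big|\sqrt W\int\chi(x)e^{-i\pi W(t-x)^2}dx\Big|=\Big|\int\hat\chi(\nu)e^{i\pi\nu^2/W}e^{2\pi i\nu t}d\nu\Big|.$$

As $W\to\infty$, the last integral tends to $\chi(t)$ in the Schwartz space. Since $\sum_m\chi(t-m)\le1$, property 3 holds for large $W$. ∎

**Theorem 1 (Inexact internal model principle).** *Let Assumptions 1 and 2 hold, with at least one compromised root.*

1. *For every $n\ge1$,*
$$c_0\,\frac{P\sqrt n\,\Lambda}\Delta\le D_n^0\le\frac{P\sqrt n\,(\Lambda+C\sqrt\Lambda)}\Delta.$$
2. *As $n\to\infty$, uniformly in the graph, the compromised set and $\Omega$,*
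$$D_n^0=(1+o(1))\,\frac{P\sqrt n\,(\log n+2H)}\Delta.$$
3. *The same formula holds for $n=1$ as $H\to\infty$.*

**Proof.** If $M_g>y$ throughout $\Omega$, the left side of (8) is at least $y\Delta$. This proves all the upper bounds. For the lower bounds, fix $0<\varepsilon\le1/2$.

*One tone per agent.* Put $\ell=(1+2\varepsilon)\Delta$ and $\varepsilon'=\varepsilon/(1+2\varepsilon)$. Apply Lemma 5 to $w$, and set

$$f_j=e^{i\eta_jt},\qquad \eta_j=a-\varepsilon\Delta+\ell\theta_j.$$

The admissible $(\theta_j)$ form an open set, so the $\eta_j$ can be taken rationally independent.

For $\omega\in\Omega$, the number $\theta=(\omega-a+\varepsilon\Delta)/\ell$ lies in $[\varepsilon',1-\varepsilon']$. Thus $|\omega-\eta_j|=\ell\|\theta-\theta_j\|$ whenever $\|\theta-\theta_j\|<\varepsilon'$. The other indices contribute at most $1/\varepsilon'$ to the sum in Lemma 5. Lemma 6, with $\varphi_j=w_j$ and $V=\{0\}$, gives

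$$\inf_\Omega M_g\ge\frac{\Phi(H)-1/\varepsilon'}{(1+2\varepsilon)\Delta}.\tag{10}$$

Letting $H\to\infty$ and then $\varepsilon\to0$ proves Part 3.

Giving every agent the tone $e^{i(a+b)t/2}$ instead yields $M_g\ge4/\Delta$ on $\Omega$. The better of this attack and (10) with $\varepsilon=1/2$ satisfies

$$\inf_\Omega M_g>c_0(1+H)/\Delta.\tag{11}$$

*Many tones per agent.* Take $W$ and $\zeta$ from Lemma 7. For $n\ge W$, let $Q=\lfloor\sqrt{n/W}\rfloor$. For $0\le r<Q$, define a pulse train and expand it by Poisson summation:

$$\phi_r(t)=\sum_{m\in\mathbb Z}\zeta(t-r-mQ)=\frac1Q\sum_{k\in\mathbb Z}\hat\zeta(k/Q)\,e^{2\pi ik(t-r)/Q}.$$

The weights $v_{jr}=w_j/Q$ have entropy $H+\log Q$. Choose points $\theta_{jr}$ for these weights by Lemma 5, so that they and $1$ are rationally independent. The attack is

$$f_j(t)=\sum_{r=0}^{Q-1}\phi_r(t)\,e^{2\pi i\theta_{jr}t/Q}.\tag{12}$$

Each $\phi_r$ has fewer than $WQ$ tones, so $f_j$ has at most $WQ^2\le n$ tones. Property 3 of Lemma 7 gives $|f_j|\le1$.

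Let $|\omega|\le\pi(1-\varepsilon)W$ and $\theta=Q\omega/(2\pi)$. Apply Lemma 6 with $\alpha=(j,r)$, $\varphi_\alpha=w_j\phi_r$, $\eta_\alpha=2\pi\theta_{jr}/Q$ and $V=2\pi\mathbb Q$. For each $\alpha$, take $\kappa=2\pi k/Q$, where $k$ is an integer nearest to $\theta-\theta_{jr}$. Then $|k/Q|\le(1-\varepsilon)W/2+2$, so

$$|b_{\alpha\kappa}|\ge\frac{(1-\varepsilon)v_{jr}}{\sqrt W},\qquad|\kappa+\eta_\alpha-\omega|=\frac{2\pi}Q\|\theta-\theta_{jr}\|.$$

Lemmas 5 and 6 now give

$$M_g(\omega)\ge\frac{(1-\varepsilon)Q}{2\pi\sqrt W}\,\Phi(H+\log Q)$$

on an interval of length $2\pi(1-\varepsilon)W$. Map this interval onto $\Omega$ by (5), which changes neither the amplitudes nor the number of tones. The resulting attack satisfies

$$\inf_\Omega M_g\ge(1-\varepsilon)^2\,\frac{Q\sqrt W\,\Phi(H+\log Q)}\Delta.$$

For fixed $\varepsilon$ and $n\to\infty$, we have $Q\sqrt W/\sqrt n\to1$. Also $\Phi(H+\log Q)/(\log n+2H)\to1$, uniformly in $H\ge0$. Letting $\varepsilon\to0$ proves Part 2.

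Part 2 gives the lower bound of Part 1 for all $n$ above an absolute constant. For the remaining $n$, use (11). ∎

**Remark 2.** All frequencies used in these constructions lie within $\varepsilon\Delta$ of $\Omega$. In (12), pulses with different carriers occupy essentially disjoint time slots. This is why the carrier phases can be aligned freely without raising the amplitude.

### 3.3 Generators with Damping

This subsection removes the restriction on the eigenvalues of $R_j$. The first step uses the standard reflection of poles across a line.

**Lemma 8.** *Every attack (3) satisfies, for all $y>0$,*

$$y\,|\{\omega\in\mathbb R:M_g(\omega)>y\}|\le8\pi e\,n\,(5+2H).\tag{13}$$

**Proof.** Consider first one signal $f=f_j$. Let $F_t$ be the Laplace transform of $f(t+\cdot)$. It is a strictly proper rational function, and $|F_t(s)|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. Counted with multiplicity, its poles are among the eigenvalues $s_1,\dots,s_q$ of $R_j$ with nonpositive real part, where $q\le2n$. Outside a finite set of $\omega$,

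$$S_f(t,\omega)=F_0(i\omega)-e^{-i\omega t}F_t(i\omega).$$

For $\sigma>0$, let

$$\Pi(s)=\prod_{k=1}^q\frac{s-s_k}{s-(2\sigma-\bar s_k)}.$$

Then $|\Pi|=1$ on the line $\operatorname{Re}s=\sigma$. The product $F_t\Pi$ is analytic on and to the left of this line, and vanishes at infinity. The maximum principle bounds it there by $1/\sigma$, for every $t$. Hence

$$M_f(\omega)\le\frac2{\sigma|\Pi(i\omega)|}.$$

For $d\ge0$,

$$\int_{\mathbb R}\frac12\log\frac{x^2+(d+2\sigma)^2}{x^2+d^2}\,dx=2\pi\sigma.$$

The nonnegative function $\log(1/|\Pi(i\omega)|)$ therefore has integral at most $4\pi n\sigma$, and exceeds $1$ on a set of at most that measure. Taking $\sigma=2e/y$ gives

$$|\{M_{f_j}>y\}|\le\Gamma/y\quad\text{for all }y>0,\qquad\Gamma=8\pi en.\tag{14}$$

We now sum these estimates as in [12], using $M_g\le\sum_jw_jM_{f_j}$. The sets $\{M_{f_j}>y/w_j\}$ have total measure at most $\Gamma/y$. Values $M_{f_j}\le y/2$ contribute at most $y/2$ to the sum. For the intermediate values, (14) gives

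$$\int_{\{y/2<M_{f_j}\le y/w_j\}}M_{f_j}\le\Gamma\Big(1+\log\frac2{w_j}\Big).$$

By Markov's inequality, their weighted sum exceeds $y/2$ on a set of measure at most $2\Gamma(1+\log2+H)/y$. Adding the two measures proves (13). ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with at least one compromised root. For every $n\ge1$,*

$$c_0\,\frac{Pn(1+H)}\Delta\le D_n\le\frac{8\pi e\,Pn(5+2H)}\Delta.$$

*For $n\ge2$, the lower bound is achieved with every $R_j$ Hurwitz.*

**Proof.** The upper bound follows from Lemma 8, and (11) gives the lower bound for $n=1$.

For $n\ge2$, let $m=\lfloor n/2\rfloor$ and divide $\Omega$ into closed intervals $\Omega_1,\dots,\Omega_m$ of equal length. By (11), there are single tones $f_{jk}$ such that $g_k=\sum_jw_jf_{jk}$ satisfies

$$M_{g_k}>y:=c_0m(1+H)/\Delta\quad\text{on }\Omega_k.$$

By continuity and compactness, there is a finite $T$ such that each $\omega\in\Omega_k$ has a time $t\le T$ with $|S_{g_k}(t,\omega)|>y$.

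We play these attacks one after another. Put $\rho=y/(8T)$ and $\sigma_0=1$. For $k=1,\dots,m$, first choose $\tau_k\ge0$ with $e^{-\sigma_{k-1}\tau_k}\le\rho$. Then choose $0<\sigma_k<\sigma_{k-1}$ with $e^{-\sigma_k(\tau_k+T)}\ge1-\rho$. The envelopes

$$h_k(t)=e^{-\sigma_kt}-e^{-\sigma_{k-1}t}$$

are nonnegative for $t\ge0$, and their sum telescopes to at most $1$. Moreover, $h_k\ge1-2\rho$ on $[\tau_k,\tau_k+T]$. Set

$$f_j(t)=\sum_{k=1}^mh_k(t)f_{jk}(t-\tau_k).\tag{15}$$

This is a sum of at most $2m\le n$ decaying complex exponentials, and $|f_j|\le1$.

On $[\tau_k,\tau_k+T]$, we have $|g(t)-g_k(t-\tau_k)|\le4\rho$. For $\omega\in\Omega_k$, some increment of $S_g(\cdot,\omega)$ within this window therefore has modulus at least $y-4\rho T=y/2$. Hence $M_g\ge y/4$ throughout $\Omega$. ∎

## 4. Discussion

This section extends the theorems to other agents and draws out their consequences for the network. Assumption 1 remains in force, and at least one root is compromised.

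### 4.1 Other Agent Dynamics

The simulations of [1] use an oscillator with a single input. For these agents, the constant can still be found exactly when each attacker injects one sinusoid.

**Corollary 1.** *Replace $B$ in Assumption 2 by $(1,0)^T$, and fix $\Omega$. Then $D_1^0=(1+o(1))PH/\Delta$ as $H\to\infty$. As $n\to\infty$,*

$$\frac12-o(1)\le\frac{\Delta\,D_n^0}{P\sqrt n\,(\log n+2H)}\le\frac1{\sqrt2}+o(1).$$

**Proof.** The signals are now real, so (6) gives $\sum_{\lambda>0}|a_{j\lambda}|^2\le1/2$. Lemma 4 applies with $\beta=1/\sqrt2$. For $n=1$, a signal with a positive frequency is a sinusoid, and we can take $\beta=1/2$.

For the lower bounds, take the real parts of the attacks in Theorem 1, with $\varepsilon\Delta<a$. By Remark 2, the conjugate signal $\bar g$ has only negative frequencies. Lemma 3 with $h=a$ and (7) give $M_{\bar g}\le4/a$ on $\Omega$. Therefore

$$M_{\operatorname{Re}g}\ge\tfrac12\,(M_g-4/a)\quad\text{on }\Omega,\tag{16}$$

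which proves both lower bounds. ∎

The next result covers an attacker who knows the agents exactly, apart from their time scale.

**Corollary 2.** *Let $A=\vartheta A_0$, where the real matrix $A_0$ is diagonalizable over $\mathbb C$ and all its eigenvalues are nonzero and purely imaginary. Let $B\ne0$, and take the infimum in (4) over $\vartheta\in[1-\delta,1+\delta]$. There is an absolute $\delta_0>0$ such that, for $0<\delta\le\delta_0$,*

$$D_n^0\asymp\frac{P\sqrt n\,\Lambda}\delta,\qquad D_n\asymp\frac{Pn(1+H)}\delta,$$

*with constants depending only on $(A_0,B)$.*

**Proof.** Choose a basis of left eigenvectors $l_k^*$ for the eigenvalues $i\omega_k$ of $A_0$ with $\omega_k>0$. On real vectors, $\max_k|l_k^*x|$ is a norm, and

$$|l_k^*(z(t)-e^{At}z(0))|=P\,|S_{l_k^*Bg}(t,\vartheta\omega_k)|.$$

After normalization, the scalar signals $l_k^*Bf_j$ satisfy (3). Apply (8) or (13) to each $k$, and add the measures of the exceptional sets of $\vartheta$. This gives the upper bounds.

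Since $B\ne0$, there are an index $k$ and a real unit vector $v$ with $l_k^*Bv\ne0$. Inject $v$ times real scalar signals designed for $\Omega=[(1-\delta)\omega_k,(1+\delta)\omega_k]$. Here $\Delta/a=2\delta/(1-\delta)$. For small $\delta_0$, (16) applies, and $4/a$ is at most half of the lower bounds on $M_g$ in Theorem 1 and (11). This proves the undamped lower bound. It also gives (11) for real sinusoids on every subinterval of $\Omega$, with a smaller constant. Using these sinusoids in (15) proves the remaining bound. ∎

### 4.2 Attacks on Many Root Nodes

Under exact resonance, the best growth rate in (2) depends on the compromised set only through $P$. Under uncertainty, it also matters how this weight is divided.

**Corollary 3.** *Under Assumption 2, fix $n$ and $\Omega$. Let $k\ge1$ nodes of a strongly connected balanced digraph be compromised, and let $N\to\infty$. Each of $D_n^0$ and $D_n$ tends to infinity if and only if $(k\log N)/N\to\infty$. Each tends to zero if and only if $(k\log N)/N\to0$.*

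**Proof.** Here $p_j=1/N$, so $P=k/N$ and $H=\log k$. By Theorems 1 and 2, both quantities have order $k(1+\log k)/N$. For $k\ge\sqrt N$, this is comparable to $(k\log N)/N$. For $k<\sqrt N$, both expressions tend to zero. ∎

**Remark 3.** The factor $\Lambda$ concerns peaks only. For an undamped attack $g=\sum a_\lambda e^{i\lambda t}$, the time average of $|S_g|^2$ is

$$|G(0,\omega)|^2+\sum_\lambda\frac{|a_\lambda|^2}{(\lambda-\omega)^2}.$$

Outside intervals of radius $|a_\lambda|/y$ about the frequencies, the second term has integral at most $2y\sum|a_\lambda|\le2y\sqrt{2n}$. Together with Lemma 1, this shows that the average exceeds $2y^2$ on a set of measure at most $C\sqrt n/y$. Hence some $\omega\in\Omega$ has root-mean-square displacement at most $CP\sqrt n/\Delta$.

**Remark 4.** The results concern the open-loop linear generators (3) on an unlimited horizon. The constructions give no bound on the time at which a peak occurs, and that time may be very large. We have not determined the optimal constant in Theorem 2, or the large-$n$ constant in Corollary 1.

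## 5. An Illustrative Example

This section shows that the guaranteed damage can be large while the intact agents see almost no disagreement.

Under Assumption 2, take the complete graph with $e_{jk}=1/N$, $c=1$ and $K=I_2$, and start all agents from the same state. The local neighborhood tracking error of [1] is

$$\epsilon_j=\sum_ke_{jk}(x_k-x_j)=z-x_j.$$

In complex notation,

$$\dot\epsilon_j=(i\omega-1)\epsilon_j+Pg-f_j.$$

An intact agent therefore has $|\epsilon_j(t)|\le P$ at all times.

Compromise $\lceil N/\sqrt{\log N}\rceil$ agents, and give each one a single unit-amplitude tone, chosen as in Part 3 of Theorem 1. As $N\to\infty$, uniformly in $\omega\in\Omega$,

$$\max_{j\text{ intact}}\ \sup_t|\epsilon_j(t)|\le\frac{1+o(1)}{\sqrt{\log N}},\qquad\sup_t|z(t)-e^{At}z(0)|\ge(2-o(1))\,\frac{\sqrt{\log N}}\Delta.$$

The compromised fraction and the intact agents' tracking errors tend to zero, while the damage tends to infinity at every frequency in $\Omega$. If the same agents shared one generator of order two, Remark 1 and Theorem 2 would bound the guaranteed damage by $CP/\Delta$, which tends to zero.

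## 6. Conclusion

For oscillator networks, once the frequency is known only within an interval, the unbounded damage of the attacker's internal model principle is replaced by a finite guarantee. For fully actuated agents and undamped linear generators of large order, this guarantee is asymptotic to $P\sqrt n(\log n+2H)/\Delta$. Damping raises its order to $Pn(1+H)/\Delta$, and no open-loop linear generators of the same order and amplitude do better. An assessment of such attacks should therefore account for non-resonant generators, and for how influence is divided among the compromised roots.
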